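\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Gopt}{G_{\mathrm{opt}}}
\newcommand{\Gcon}{G_{\mathrm{con}}}
\newcommand{\GL}{\mathbf{G}_L}
\newcommand{\HL}{\mathbf{H}_L}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}

\begin{document}

\title{A Short Proof of the Universal Decomposition for\\
Distributed Optimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
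\maketitle

\begin{abstract}
A distributed optimization algorithm lets the agents of a network minimize the sum
of their private functions using gradient evaluations and messages to neighbors.
Van Scoy and Lessard showed that every linear time-invariant algorithm of this kind
is an optimization method in series with a second-order consensus estimator. We give
a short proof of their theorem directly from the definitions. The optimization method
can always be taken to be the proximal point method, or gradient descent in the
strictly causal case, and the estimator is then the algorithm itself applied to a
scaled first difference of the input. The proof uses no all-pass factorization,
stability margins, or diagonalization of the Laplacian. It also covers algorithms
with zeros on the unit circle, where the original construction can fail.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents in a network wish to solve
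\[
  \text{minimize}\quad \sum_{i=1}^n f_i(y_i)
  \qquad\text{subject to}\quad y_1=\dots=y_n,
\]
where only agent $i$ has access to $\nabla f_i$ and messages travel only between
neighbors. An algorithm for this problem has two jobs: to optimize, and to make the
agents agree.

Several works make this division precise. Sundararajan, Van Scoy, and
Lessard~\cite{canform} derived conditions on the poles and zeros of a distributed
algorithm. Han~\cite{han} assembled algorithms from an optimization method and two
first-order consensus estimators. Van Scoy and Lessard~\cite[Theorem~1]{VL} then
showed that \emph{every} linear time-invariant (LTI) algorithm factors into an
optimization method and a second-order estimator. Their tutorial~\cite{tutorial}
restates the theorem without a new proof, and the argument in~\cite{VL} is the only
one known to us.\footnote{Frequency-domain synthesis and decomposition of distributed
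algorithms are also studied in~\cite{zhang,wu}. We did not have access to the full
text of these two papers, so our comparisons are with~\cite{VL}.}

That argument first characterizes the three kinds of systems by their transfer
functions, in three lemmas. It then builds the optimization method from $H^{11}$, the
dynamics of an isolated agent. Forming the estimator requires dividing by $H^{11}$,
whose zeros become poles. The unstable zeros are therefore reflected by all-pass
filters, a phase-lead argument is invoked to show that the result is still an
optimization method, and two relative degrees are tracked to restore causality.

Our observation is that there is no need to divide by $H^{11}$. It is enough to divide
by an integrator with the same residue at $z=1$. This integrator is gradient descent
or the proximal point method, so its convergence is immediate. Its inverse is a first
difference, so no unstable pole is created. One application of the Final Value
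Theorem then shows that the quotient is a second-order estimator. We use none of the
lemmas of~\cite{VL}.

The ingredients have precedents. Extracting an integrator is an instance of the
internal model principle~\cite{imp}. It is standard for centralized
methods~\cite{scherer}, and Miller et al.~\cite{miller} give an internal model
factorization for composite optimization. Tian, Chai, and Xu~\cite{tian} split a
gradient descent recursion off two particular gradient tracking algorithms. Driving a
consensus iteration with differences of its input is a familiar device in dynamic
average consensus~\cite{zhu}. Finally, our Lemma~\ref{lem:split} is a matrix form of
necessary conditions found in~\cite{canform,VL}. Our contribution is the proof
obtained by using this fixed choice of factor in the general theorem.

\paragraph{Notation.} We write $y_i^t$ for a signal on agent $i$ at time $t\ge0$,
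$\vy^t$ for the vector of these signals, and $\hat\vy$ for its $z$-transform. The
all-ones vector is $\one$, the averaging projection is $J=\frac1n\one\one^\tp$, and
$\otimes$ is the Kronecker product. An LTI system is identified with its real
rational transfer function. It is \emph{stable} if it has no pole $z\in\mathbb{C}$
with $|z|\ge1$, \emph{causal} if it is finite at $z=\infty$, and \emph{strictly
causal} if it vanishes there.

\paragraph{Assumption.} As in~\cite{VL}, each $f_i$ is a function of one real
variable.

\section{Preliminaries}

We recall the three definitions of~\cite{VL}. The only result we quote is the
following~\cite{levine}, which we apply entrywise.

\begin{proposition}[Final Value Theorem, FVT]
A sequence $y^t$ with rational $z$-transform $\hat y$ converges if and only if
$(z-1)\hat y$ is stable. Its limit is then the value of $(z-1)\hat y$ at $z=1$.
\end{proposition}

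\subsection{Optimization}

An optimization method is a scalar system that, in feedback with the gradient,
minimizes the quadratics $\frac{\eps}{2}(y-y^\star)^2$.

\begin{definition}\label{def:opt}
A system $\Gopt$ is an \emph{optimization method} if the loop $y=\Gopt u$,
$u=\eps(y-y^\star)$ gives $y^t\to y^\star$ for every $y^\star$ and all small
$\eps>0$, and its output converges when $\eps=0$.
\end{definition}

\subsection{Consensus}

The network is described by an $n\times n$ Laplacian $L$ that is \emph{balanced},
meaning $LJ=JL=0$. We fix a nonempty family of balanced Laplacians and call its
members \emph{admissible}. In~\cite{VL}, these are the balanced Laplacians of
connected networks with spectral radius below some threshold. Our proof works for any
family, so the estimator will inherit the threshold of the algorithm.

Each agent runs a copy of a system $G$ with scalar input $w_i$ and scalar output
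$y_i$. It sends $s_i\in\mathbb{R}^m$ and receives $v_i\in\mathbb{R}^m$:
\[
  \bmat{y_i\\ s_i}=\bmat{G^{11}&G^{12}\\ G^{21}&G^{22}}\bmat{w_i\\ v_i},
  \qquad v_i=\sum_{j=1}^n L_{ij}s_j .
\]
The block $G^{22}$ will always be strictly causal, so we can eliminate the messages
to get $\vy=\GL\vw$ with
\begin{equation}\label{eq:closed}
  \GL=G^{11}I_n+(L\otimes G^{12})\,(I_{nm}-L\otimes G^{22})^{-1}(I_n\otimes G^{21}).
\end{equation}
Three facts can be read from this formula. First, $J\GL=G^{11}J$, because $JL=0$.
Second, multiplying $G^{11}$ and $G^{21}$ by a scalar system multiplies $\GL$ by that
system. Third, $\GL$ is unchanged by the \emph{retiming}
\begin{equation}\label{eq:retime}
  (G^{12},\,G^{21})\mapsto(z\,G^{12},\,z^{-1}G^{21}),
\end{equation}
which shifts the time index of the messages by one step (cf.~\cite[Remark~1]{VL}).

\begin{definition}\label{def:con}
A system $G$ is a \emph{second-order consensus estimator} if, for every admissible
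$L$ and every input $\vw^t=\va+t\vb$ with constant mean (that is, $J\vb=0$), the
output $\vy=\GL\vw$ converges to $J\va$.
\end{definition}

In~\cite{VL} this is required only for diagonalizable $L$. We will not need that
restriction.

\subsection{Distributed optimization}

A distributed algorithm $H$ has the same block form, with the gradient
$u_i=\nabla f_i(y_i)$ as its input. Thus $\vy=\HL\vu$, with $\HL$ formed as
in~\eqref{eq:closed}. We keep the causality hypotheses of~\cite{VL} throughout:
\begin{equation}\label{eq:causal}
  H \text{ is causal, and } H^{22} \text{ and } H^{21}H^{12}
  \text{ are strictly causal.}
\end{equation}

\begin{definition}\label{def:alg}
A system $H$ is a \emph{distributed optimization algorithm} if the following hold for
every admissible $L$.
\begin{enumerate}
\item[(a)] For all small $\eps>0$ and every $\vy^\star\in\mathbb{R}^n$, the loop
  $\vy=\HL\vu$, $\vu=\eps(\vy-\vy^\star)$ gives $\vy^t\to J\vy^\star$.
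\item[(b)] When the gradients vanish, $\vy^t$ converges to a multiple of $\one$.
\end{enumerate}
\end{definition}

Condition (b) concerns the free motion of the system, and is used in~\cite{VL} to
locate its poles. We assume it only for the states reached from rest by an impulse:
$\vu^0$ is arbitrary and $\vu^t=0$ for $t\ge1$.

\begin{lemma}\label{lem:split}
Let $H$ be a distributed optimization algorithm, let $L$ be admissible, and put
$h=H^{11}$ and $Q=(I-J)\HL$, so that $\HL=hJ+Q$. Then
\begin{enumerate}
\item[(i)] $(z-1)h$ is stable, and its value at $z=1$ is $-\alpha$ for some
  $\alpha>0$;
\item[(ii)] $Q$ is stable and $Q(1)(I-J)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (b) and the FVT, $(z-1)\HL$ is stable, and the columns of its value at $z=1$ are
multiples of $\one$. Multiplying on the left by $J$ shows that $(z-1)h$ is stable.
Multiplying by $I-J$ shows that $(z-1)Q$ is stable and vanishes at $z=1$, so $Q$ is
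stable.

Fix $\eps>0$ so small that (a) holds, $I-\eps\HL(\infty)$ is invertible, and
$\eps h(\infty)<1$. The signal $\vy^\star-\vy$ is the response of
$S=(I-\eps\HL)^{-1}$ to the constant input $\vy^\star$, and it tends to
$(I-J)\vy^\star$. By the FVT, $S$ is stable and $S(1)=I-J$. Multiply
$(I-\eps\HL)S=I$ on the left by $I-J$ and by $J$ to get
\[
  \eps\,QS=(I-J)(S-I)\qquad\text{and}\qquad(1-\eps h)\,JS=J .
\]
The first identity at $z=1$ completes (ii). Since $JS(1)=0$, the second forces $h$ to
have a pole at $z=1$, so $\alpha\ne0$. It also shows that $1-\eps h$ has no zero on
the real interval $(1,\infty)$. This function is continuous there and positive at
infinity, so it is positive on the whole interval. Hence
$\eps\alpha=\lim_{z\downarrow1}(z-1)(1-\eps h(z))\ge0$, which completes (i).
\end{proof}

\section{Universal decomposition}

We can now prove \cite[Theorem~1]{VL}, with the causality of the factors made
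explicit.

\begin{theorem}\label{thm:main}
For every distributed optimization algorithm $H$ satisfying~\eqref{eq:causal}, there
are an optimization method $\Gopt$ and a second-order consensus estimator $\Gcon$,
both causal, with
\begin{equation}\label{eq:factor}
  H=\Gcon\bmat{\Gopt&0\\0&I_m}.
\end{equation}
When $H^{11}$ is strictly causal, \eqref{eq:factor} also holds with a strictly causal
optimization method and a second-order consensus estimator that is causal either as
it stands or after the retiming~\eqref{eq:retime}.
\end{theorem}

\begin{proof}
Take $d=0$ for the first claim and $d=1$ for the second. The number $\alpha>0$ of
Lemma~\ref{lem:split} depends only on $H^{11}$. Define
\begin{equation}\label{eq:choice}
  \Gopt=\frac{-\alpha\,z^{1-d}}{z-1},\qquad
  \Gcon=\bmat{H^{11}/\Gopt&H^{12}\\ H^{21}/\Gopt&H^{22}},
\end{equation}
so that \eqref{eq:factor} holds.

\emph{Optimization.} The system $\Gopt$ is the recursion
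$y^t=y^{t-1}-\alpha u^{t-d}$, which is the proximal point method for $d=0$ and
gradient descent for $d=1$. Each step multiplies $y-y^\star$ by
$(1+\alpha\eps)^{-1}$ or $1-\alpha\eps$, respectively. So $y^t\to y^\star$ for
$0<\eps<2/\alpha$, and $y^t$ is constant for $\eps=0$.

\emph{Causality.} For $d=0$, the system $1/\Gopt$ is causal, and hence so is $\Gcon$.
For $d=1$, we have $1/\Gopt=(1-z)/\alpha$ and $H^{11}(\infty)=0$, so $\Gcon$ is causal
if $H^{21}(\infty)=0$. Otherwise $H^{21}(\infty)$ is a nonzero column, and
$H^{21}(\infty)H^{12}(\infty)=0$ forces the row $H^{12}(\infty)$ to vanish. The
retimed blocks $zH^{12}$ and $(z^{-1}-1)H^{21}/\alpha$ are then causal.

\emph{Consensus.} Let $L$ be admissible. With or without retiming, the closed-loop
map of $\Gcon$ is $\HL/\Gopt=(hJ+Q)/\Gopt$. The input $\vw^t=\va+t\vb$ has transform
$z\bigl((z-1)\va+\vb\bigr)/(z-1)^2$. When $J\vb=0$, the output therefore satisfies
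\[
  (z-1)\,\hat\vy=-\frac{z^d}{\alpha}\Bigl[(z-1)h\,J\va+(z-1)\,Q\va+Q\vb\Bigr].
\]
By Lemma~\ref{lem:split}, the three terms in brackets are stable, and their values at
$z=1$ are $-\alpha J\va$, $0$, and $Q(1)(I-J)\vb=0$. The FVT gives $\vy^t\to J\va$.
\end{proof}

\begin{remark}\label{rem:retime}
Retiming is used only to make the estimator causal. Both \eqref{eq:factor} and
Definition~\ref{def:con} hold without it. It cannot be avoided in general: if
\eqref{eq:factor} holds with $\Gcon$ causal and $\Gopt$ strictly causal, then $H^{21}$
is strictly causal, which fails in Section~\ref{sec:diging}. The proof in~\cite{VL}
retimes as well, by a number of steps equal to the relative degree of $H^{12}$.
\end{remark}

\begin{remark}
The statement in~\cite{VL} also refers to conditions on the scalar systems
$H_\lambda$ obtained by putting a number $\lambda$ in place of $L$
in~\eqref{eq:closed}. Besides~\eqref{eq:causal}, these conditions give that $h=H_0$
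has a pole at $1$, that $(z-1)h$ is stable, that $1-\eps h$ has no zeros in $|z|\ge1$
for small $\eps>0$, and that $H_\lambda$ is stable and vanishes at $1$ for
$\lambda\ne0$. We did not assume them. A reader who takes them as the starting point
needs only the last two sentences of the proof of Lemma~\ref{lem:split}, to get
$\alpha>0$. The estimator~\eqref{eq:choice} has
\[
  G_\lambda=-\alpha^{-1}z^{d-1}(z-1)H_\lambda ,
\]
which is then stable, satisfies $G_0(1)=1$, and vanishes to second order at $1$ for
$\lambda\ne0$. Together with causality, these are the properties of the estimator
verified in~\cite{VL}, so the theorem holds in that formulation too.
\end{remark}

\subsection{Decomposition of example algorithms}

The following examples illustrate~\eqref{eq:choice} and play no part in the proof. We
write $W=I-L$ and take $L$ to be admissible when $W-J$ has spectral radius less than
one.

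\subsubsection{DIGing}\label{sec:diging}

The DIGing algorithm~\cite{diging} with stepsize $\alpha>0$ is
\[
  \vy^{t+1}=W\vy^t-\alpha\,\vg^t,\qquad \vg^{t+1}=W\vg^t+\vu^{t+1}-\vu^t .
\]
With messages $s_i=(y_i,g_i)$, it has
\[
  H=\bmat{\frac{-\alpha}{z-1}&\frac{-1}{z-1}&\frac{\alpha}{(z-1)^2}\\[3pt]
          \frac{-\alpha}{z-1}&\frac{-1}{z-1}&\frac{\alpha}{(z-1)^2}\\[3pt]
          1&0&\frac{-1}{z-1}},
  \qquad \HL=-\alpha\,(z-1)(zI-W)^{-2}.
\]
For $d=1$, the optimization method is gradient descent with stepsize $\alpha$, and the
estimator has closed-loop map $(z-1)^2(zI-W)^{-2}$. Because of its entry $1$, the block
$H^{21}$ is not strictly causal, so this is a case where the estimator is retimed.

\subsubsection{Accelerated algorithms}

Suppose an isolated agent runs a momentum method,
\[
  H^{11}=-\eta\,\frac{z+\gamma(z-1)}{(z-1)(z-\beta)},\qquad \eta>0,\quad|\beta|<1 .
\]
For $d=1$, we obtain gradient descent with stepsize $\alpha=\eta/(1-\beta)$. The
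momentum moves into the estimator as the filter
$\Gcon^{11}=(1-\beta)\bigl(z+\gamma(z-1)\bigr)/(z-\beta)$, which equals one at $z=1$.

\subsubsection{A zero on the unit circle}

The construction in~\cite{VL} multiplies $H^{11}$ by $(1-\bar z_0z)/(z-z_0)$ for each
zero $z_0$ with $|z_0|\ge1$. If $|z_0|=1$, this factor is the constant $-\bar z_0$ and
the zero survives. To see that this matters, add $\alpha(z-1)/(4z^2)$ to the block
$H^{11}$ of DIGing. Then
\[
  h=-\alpha\,\frac{(z+1)(3z-1)}{4z^2(z-1)},\qquad
  \HL=-\alpha\,(z-1)(zI-W)^{-2}+\frac{\alpha(z-1)}{4z^2}\,I .
\]
This is still a distributed optimization algorithm. Indeed, $Q$ is causal and stable,
with $Q(1)=0$ and $QJ=JQ=0$. So $(z-1)\HL$ is stable with value $-\alpha J$ at $z=1$,
which gives (b), and
\[
  S=(1-\eps h)^{-1}J+(I-\eps Q)^{-1}(I-J).
\]
For small $\eps>0$, the first term has two poles near $0$ and one at
$1-\alpha\eps+O(\eps^2)$. The second is stable because $Q$ is bounded on $|z|\ge1$.
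Thus $S$ is stable and $S(1)=I-J$, which gives (a).

Here the construction in~\cite{VL} returns $\Gopt=z^ph$ with $p\in\{0,1\}$, which
vanishes at $z=-1$. Every nonzero eigenvalue $\lambda$ of $L$ has $|1-\lambda|<1$, so
$H_\lambda(-1)=2\alpha/(2-\lambda)^2-\alpha/2\ne0$. Hence $\HL/\Gopt$ has a pole at
$-1$, and its response to some constant input does not converge. The
choice~\eqref{eq:choice} does not involve the zeros of $h$, and applies to this
example unchanged.

\section{Perspectives}

\paragraph{What the algorithm determines.} In any decomposition~\eqref{eq:factor}, we
have $H^{11}=\Gcon^{11}\Gopt$, and tracking the constant input $\one$ forces
$\Gcon^{11}(1)=1$. Every valid $\Gopt$ therefore has residue $-\alpha$ at $z=1$. Our
proof shows that this one number is all that the optimization method needs to retain
from $H$.

\paragraph{Existence and design.} Since the rest of the dynamics can be placed in the
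estimator, the decomposition alone does not assign acceleration to either factor. For
classifying or designing algorithms, the choice $\Gopt=H^{11}$ made in the examples
of~\cite{VL} may be more informative when it is valid. The partial converse
\cite[Theorem~2]{VL}, on combining given factors into an algorithm, is a separate
statement that we have not treated.

\end{document}
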